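# The (1+1)-EA With Restarts on Bipartite Vertex Cover: No Approximation Scheme at Degree Three, and a Ratio Above Two From the Full Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oliveto, He, and Yao showed that the (1+1)-EA solves vertex cover in expected polynomial time if no degree exceeds two. They also showed that, from the full cover, restarts do not guarantee a ratio better than $2-o(1)$. This paper examines how far these results can be improved, for the standard algorithm (mutation rate $1/n$, ties accepted) and the usual penalty fitness function. The first result does not extend to degree three, even approximately: on a class of bipartite graphs of maximum degree three, the algorithm misses the optimum by a constant factor from a uniform, an empty, or a full initialization. The second can be improved beyond two: on a class of bipartite graphs of bounded degree, the algorithm started from the full cover does not reach ratio $2+\varepsilon$, for a constant $\varepsilon>0$. Random local search with the same initialization and restarts reaches ratio two on every graph in expected polynomial time. Both lower bounds hold with overwhelming probability for $2^{\Omega(n)}$ runs of $n^{\Omega(n)}$ generations each, and both exponents are optimal up to constant factors. The constant gaps obtained are very small.**

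***Index Terms*—Combinatorial optimization, evolutionary algorithms, lower bounds, restart strategies, vertex cover.**

## I. Introduction

Evolutionary algorithms (EAs) are rarely run only once. A lower bound on their approximation quality is therefore most informative when it survives restarts. For vertex cover this makes a large difference. A single run of the (1+1)-EA can be arbitrarily bad on a complete bipartite graph [3], yet a few runs solve the same instance [1].

Oliveto, He, and Yao [1] accordingly asked for the worst case ratio when restarts are allowed. For the full cover initialization they proved a lower bound of $2-o(1)$, using graphs of maximum degree $\Theta(\sqrt n)$. They also showed that graphs of degree at most two are solved in expected time $O(n^4)$. Their conclusion attributes the difficulty to degrees that grow with $n$, and suggests that local optima can be left efficiently when the degree is constant.

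There is good reason to expect two to be the right ratio for the full cover initialization. From that start, random local search (RLS) builds a random greedy independent set, and Veldt [4] has since proved that its complement is a 2-approximation in expectation. The (1+1)-EA can make every move of RLS and never accepts a worse solution.

In this paper both expectations are refuted.

1) On bipartite graphs of maximum degree three, the (1+1)-EA with restarts can need exponential time to come within a fixed factor $1+\varepsilon$ of the optimum. This holds for all three initializations of [1].
2) On bipartite graphs of bounded degree, the (1+1)-EA with restarts from the full cover can need exponential time to reach a fixed ratio $2+\varepsilon$.

The second bound is caused by accepted mutations of several bits. It shows that, from the full cover, the larger neighborhood gives the (1+1)-EA a strictly worse guarantee than RLS. Neither bound follows from computational hardness, since bipartite vertex cover is in P. Both results are asymptotic. The two constants $\varepsilon$ are tiny, and the degree bound in the second result is huge.

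Section II fixes the notation and reviews earlier work. Section III contains the lemmas common to both constructions. The two instance classes are analyzed in Sections IV and V. Section VI shows that the time bounds are optimal and makes the comparison with RLS.

## II. Preliminaries

### A. The Problem and the Algorithms

Let $G$ be a graph with node set $V$, $|V|=n$, and at least two edges. Let OPT be the size of a minimum cover. A solution will be described by the set $S$ of nodes that are *not* in the cover set. Thus $V\setminus S$ is a cover exactly when $S$ is independent. If $u(S)$ is the number of edges inside $S$, the fitness function of [1], [2] is

$$f(S)=n-|S|+n\,u(S).$$

Only the order induced by $f$ is used: fewer uncovered edges are better, and for equal $u$ a larger $S$ is better.

In generation $t$ the (1+1)-EA draws a *mask* $M_t\subseteq V$, containing each node independently with probability $1/n$. The offspring is the symmetric difference $S_{t-1}\oplus M_t$. It becomes $S_t$ if its fitness is at most $f(S_{t-1})$, and otherwise $S_t=S_{t-1}$. RLS uses a uniformly random one-element mask instead.

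The nodes of $M_t$ are called *flipped*, whether or not the offspring is accepted. An *improvement* is a generation that strictly decreases $f$. A node is *free* if it lies outside $S$ and has no neighbor in $S$. The three initializations are the *full* cover set ($S_0=\emptyset$), the *empty* cover set ($S_0=V$), and the *uniform* distribution.

"With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(n)}$. Throughout, $n$ is sufficiently large.

*Definition 1 (Hard Instance Class):* An infinite class of graphs is *$R$-hard* for an initialization if there is a constant $c>0$ such that, w.o.p., the (1+1)-EA creates no cover of size at most $R\cdot\mathrm{OPT}$ in its first $n^{cn}$ generations.

By a union bound, $2^{c'n}$ independent runs of this length then all fail w.o.p., for some $c'>0$. Hence every restart strategy needs $2^{\Omega(n)}$ evaluations, however it decides when to stop a run. It suffices to examine the current solutions $S_t$, because a cover is rejected only in favor of a smaller cover.

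### B. Related Work

Khuri and Bäck [2] observed experimentally that a genetic algorithm can outperform the matching-based 2-approximation. Friedrich *et al.* [3] proved the single-run lower bound mentioned above. The closest earlier result is [1, Theorem 12], which gives the ratio $2(1-\epsilon)-o(1)$ for $\epsilon>n^{-1/2+\delta}$ and $0<\delta<1/2$. Its proof is for the full cover and has failure probability $e^{-\Omega(n^{\delta/3})}$. We know of no stronger published bound for the (1+1)-EA with restarts. Later work has treated edge-based representations, which can guarantee ratio two [5], as well as paths [6] and planted covers [7].

Chen *et al.* [8] proved approximation lower bounds for the Metropolis process on independent sets, including bipartite instances. That process changes one node at a time. Their use of an unbalanced random bipartite graph as a bottleneck is the idea behind Lemma 2 below. Lemma 7 adapts to standard bit mutation the symmetry underlying Veldt's theorem [4], and a related martingale analysis of the greedy process appears in [8]. Göös and Suomela [9] ruled out sublogarithmic-time distributed approximation schemes on bipartite graphs of degree three. Their locality bound does not cover runs of the length considered here.

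Replacing a node by a path is a standard degree reduction (see, e.g., [10]). The exchange argument in Lemma 6 comes from independent set reconfiguration [11]. That harmful flips can be accepted together with useful ones is well known, for instance from monotone functions [12].

### C. Concentration

Besides Chernoff bounds, we use the maximal inequality: a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.

*Lemma 1:* For all $L,\epsilon>0$ there is $c=c(L,\epsilon)>0$ such that each of the following events has probability at most $2e^{-cn}$.

a) $|X-\mathrm E[X]|\ge\epsilon n$. Here $X$ is a function of at most $n$ masks that changes by at most $L$ when one node is added to or deleted from one mask.

b) $\max_{t\le n}\left|\sum_{s\le t}(X_s-\mathrm E[X_s\mid\mathcal F_{s-1}])\right|\ge\epsilon n$. Here $X_s$ is adapted to a filtration $(\mathcal F_s)$, $M_s$ is independent of $\mathcal F_{s-1}$, and $|X_s|\le L|M_s|$.

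*Proof:* For a), expose the at most $n^2$ mask bits one at a time. Each increment $Y$ of the Doob martingale has $|Y|\le L$ and conditional variance at most $L^2/n$. Thus, conditionally, $\mathrm E[e^{xY}]\le e^{x^2L^2/n}$ for $|x|\le1/L$.

For b), each centered increment has $|Y|\le L(|M_s|+1)$, and $\mathrm E[e^{|M_s|}]\le e^{e-1}$. Thus, conditionally, $\mathrm E[e^{xY}]\le e^{Kx^2}$ for $|x|\le1/(2L)$ and some $K=K(L)\ge L^2$.

In both cases the maximal inequality gives the bound $2e^{Kx^2n-x\epsilon n}$. Choose $x>0$ small. ■

## III. Traps and Their Stability

Both instance classes lead the algorithm into a trap of the following kind.

*Lemma 2:* Let $z$ and $g=\Omega(n)$ be numbers. Let $\alpha,\beta$ be functions on the subsets of $V$ with $|\beta(S)-\beta(S')|\le|S\oplus S'|$. Suppose that every independent set $S$ satisfies

$$|S|\le z+\alpha(S)+\beta(S),\qquad \min\{\alpha(S),\beta(S)\}<g. \tag{1}$$

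If the current solution is independent with $|S|\ge z+4g$ and $\beta(S)<g$, then w.o.p. $\beta$ stays below $g$ for the next $n^{\Omega(n)}$ generations.

*Proof:* Every later solution is independent and has size at least $z+4g$. If it has $\beta\ge g$, then (1) gives $\alpha<g$ and hence $\beta>3g$. The first such solution therefore requires a mask with at least $j=\lceil2g\rceil$ nodes. This has probability at most $\binom nj n^{-j}\le1/j!$ per generation. Take a union bound over $\sqrt{j!}=n^{\Omega(n)}$ generations. ■

Before the trap is reached, small parts of the solution have to stay unchanged for a long time. A change that is harmful by itself can still be accepted if the same mask makes an improvement elsewhere. The next two lemmas show that there are too few improvements to destroy all such parts.

*Lemma 3:* A run started from an independent set has at most $n$ improvements. If the maximum degree is at most three, a run from any start has at most $10n$ improvements with probability at least $1-2^{-n}$.

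*Proof:* In the first case every improvement increases $|S|$, and $|S|$ never decreases.

In the second case, call a generation *covering* if it decreases $u$. There are at most $3n/2$ of these. Let $U$ be the current set of endpoints of uncovered edges. Every covering mask meets $U$, and every one-element subset of $U$ is covering. Hence

$$\mathrm E[2^{|M|}\mid\text{covering}]\le\frac{2e|U|/n}{|U|/(en)}<16.$$

Let $J$ be the number of covering generations so far and $b$ the total size of their masks. Then $2^b16^{-J}$ is a supermartingale. So $b$ ever reaches $7n$ with probability at most $2^{-7n}16^{3n/2}=2^{-n}$.

Only covering generations can decrease $|S|$, and every other improvement increases it. The number of improvements is thus at most $3n/2+n+b$. ■

*Lemma 4:* There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $r$ and $K$ be constants and let $T=o(n^r)$. Consider a run from a solution $S_0$, where $S_0$ is independent or the maximum degree is at most three. Let $Z_1,\dots,Z_N$ be disjoint sets of at most 11 nodes each. Assign to each $Z_i$ at most $K$ subsets of $V$ of size $r$, called its *keys*. Suppose that

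$$f(S\oplus M)>f\big(S\oplus(M\setminus Z_i)\big) \tag{2}$$

whenever $f(S)\le f(S_0)$, $S$ agrees with $S_0$ on $Z_i$, and $M$ meets $Z_i$ but contains none of its keys.

Then, with probability at least $1-e^{-\kappa N}-2^{1-n}$, the solution stays unchanged on at least $\kappa N$ of the sets throughout the first $T$ generations.

*Proof:* Call $Z_i$ *intact* until the solution first changes on it. Let $Y_t$ be the number of intact sets after $t$ generations. Condition on these generations, let $q_t$ be the probability that the next one is an improvement, and put $\xi=Y_t-Y_{t+1}$. We first show that

$$\mathrm E[e^\xi-1]\le h_tY_t,\qquad\text{where } h_t=220\,q_t/n+6K(e/n)^r. \tag{3}$$

Since $\xi\le|M|$, the masks containing a given key contribute at most $(e/n)^re^{e-1}\le6(e/n)^r$. The intact sets have at most $KY_t$ keys, which accounts for the second term.

Now consider an accepted mask containing no such key. Let $I\ne\emptyset$ index the intact sets that it meets, so that $\xi=|I|$. Delete these sets from the mask one at a time. By (2), the remaining mask $M'$ gives an improvement. The masks with given $M'$ and $I$ have total probability at most $\Pr(M')\prod_{i\in I}x_i$, where

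$$x_i=(1-1/n)^{-|Z_i|}-1\le 3|Z_i|/(en).$$

Let $y\le\min\{1,11Y_t/n\}$ be the fraction of all nodes that lie in intact sets. Summing over $M'$ and $I$ bounds the contribution of these masks by

$$q_t\Big(\prod_{i\text{ intact}}(1+ex_i)-1\Big)\le q_t(e^{3y}-1)\le20\,q_ty.$$

This proves (3).

Let $J_t$ count the improvements up to generation $t$. Since $1-q+q/e\le e^{-q/2}$, the process $\exp(\frac12\sum_{s<t}q_s-J_t)$ is a supermartingale. Together with Lemma 3, this gives $\sum_{t<T}q_t\le22n$ except with probability $e^{-n}+2^{-n}\le2^{1-n}$. In that case $\sum_{t<T}h_t\le5000$. As $h_t\le1/2$, it follows that

$$\prod_{t<T}(1-h_t)\ge e^{-10000}. \tag{4}$$

Put $a_0=e^{-10000}$ and $a_{t+1}=a_t/(1-h_t)$, and stop at the first $t$ with $a_{t+1}>1$. For $0\le a\le1$, convexity gives $e^{a\xi}-1\le a(e^\xi-1)$. Before the stop, (3) therefore yields

$$\mathrm E[e^{-a_{t+1}Y_{t+1}}]\le e^{-a_{t+1}Y_t}(1+a_{t+1}h_tY_t)\le e^{-a_tY_t}.$$

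By the maximal inequality, $a_tY_t\ge a_0N/2$ up to the stop, except with probability $e^{-a_0N/2}$. If (4) holds, there is no stop before $T$, and $a_T\le1$. The lemma follows with $\kappa=a_0/2$. ■

## IV. Degree-Three Instance Class

This section shows that the polynomial bound for degree two has no analog for degree three, even if a small constant error is tolerated.

*Theorem 1:* There are a constant $\varepsilon>0$ and a class of bipartite graphs of maximum degree three that is $(1+\varepsilon)$-hard for each of the three initializations.

The construction starts from a bipartite expander and replaces its nodes by paths. Small gadgets delay the paths of the larger side. This gives the smaller side enough time to enter $S$ and close the trap.

### A. The Graphs

Let $d=600$. Let $H$ be a simple bipartite graph with sides $A$ and $B$, where $|A|=m$ and $|B|=2m$. We require that $H$ has maximum degree at most $d$, and an edge between any subsets of $A$ and $B$ with at least $m/10$ nodes each.

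To obtain $H$, take the union of 300 independent uniformly random two-to-one maps $B\to A$. One map has no edge between two given such subsets with probability at most $(9/10)^{m/10}\le e^{-m/100}$. Since $2^{3m}e^{-3m}<1$, a suitable $H$ exists.

For a constant integer $\ell\ge d$, fixed in Lemma 5, the graph $G$ is built as follows.

1) Each node of $A$ becomes a path with $2d-1$ nodes. Each node of $B$ becomes a path with $2(d+2\ell)-1$ nodes. Nodes in odd positions are *outer nodes*, and the others are *links*.
2) Each edge of $H$ becomes an edge between outer nodes of the two corresponding paths. Only the first $d$ outer nodes of a path are used, each at most once.
3) Each of the last $2\ell$ outer nodes of a $B$-path is joined to one node, the *root*, of its own new 4-cycle.

The graph $G$ is bipartite and has maximum degree three. It has $n=(24\ell+6d-3)m$ nodes, so $24\ell m\le n\le30\ell m$.

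A node of $H$ is *active* if all outer nodes of its path are in $S$. Let $\alpha(S)$ and $\beta(S)$ count the active nodes of $A$ and of $B$. Let $z$ be the number of links plus twice the number of added 4-cycles, and let $g=m/10$.

An independent set has at most two nodes on each 4-cycle. On a path it has at most as many nodes as there are links, unless the path is active, in which case it has one more. Its active nodes are independent in $H$. Hence (1) holds.

The outer nodes of the $B$-paths, the links of the $A$-paths, and the two cycle neighbors of every root form an independent set. Therefore

$$\mathrm{OPT}\le n-z-2m. \tag{5}$$

*Definition 2 (Gate):* Divide the last $2\ell$ outer nodes of each $B$-path into $\ell$ consecutive pairs. A *gate* consists of one pair, the link between its nodes, and their two 4-cycles. Its *core* consists of the link, the two roots, and the two cycle nodes opposite the roots. The gate is *closed* if its intersection with $S$ is its core.

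Gates are disjoint and have 11 nodes. The five core nodes are independent and have no neighbors outside the gate. Each of the other six nodes has exactly two core neighbors. A node of $B$ with a closed gate is not active.

### B. Analysis of the (1+1)-EA

Let $t^*=0$ for the uniform initialization and $t^*=n$ for the other two.

*Lemma 5:* If $\ell$ is a sufficiently large constant, then w.o.p. $\beta(S_t)<m/(2d)$ for all $t^*\le t\le t^*+n^{7/2}$.

*Proof:* Fix $B'\subseteq B$ with $\lceil m/(2d)\rceil$ nodes. Its paths carry at least $n/(60d)$ gates. For each initialization we give an event that makes a gate closed at time $t^*$.

- *Uniform.* The gate is closed initially. This has probability $2^{-11}$, independently for different gates.
- *Full.* In the first $n$ generations each core node is flipped exactly once, by a one-element mask, and the other gate nodes are not flipped. These five flips are accepted. The probability is $(1+o(1))e^{-5}e^{-11}$.
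- *Empty.* The same happens with the roles of the core and the other six nodes exchanged. Each of the six flips covers an edge and is accepted. The probability is $(1+o(1))e^{-6}e^{-11}$.

In the last two cases, changing one node in one mask affects the event for at most two gates. Apply a Chernoff bound or Lemma 1a). Except with probability $2e^{-c_1n}$, at least $e^{-19}n/(60d)$ gates of $B'$ are closed at time $t^*$. The constant $c_1>0$ does not depend on $\ell$.

We apply Lemma 4 to these gates, with $r=4$ and all four-element subsets of a gate as its keys. To check (2), let a gate $Z$ be closed in $S$ and let $1\le|M\cap Z|\le3$. No uncovered edge of $S\oplus(M\setminus Z)$ touches $Z$. If some uncovered edge of $S\oplus M$ touches $Z$, then (2) holds. Otherwise $M\cap Z$ consists either of core nodes only, or of one other node and its two core neighbors. In both cases $|S\oplus M|<|S\oplus(M\setminus Z)|$, and (2) holds again.

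So some gate of $B'$ stays closed for $n^{7/2}$ generations, except with probability $e^{-c_2n}$. Again $c_2>0$ does not depend on $\ell$. There are at most $2^{2m}\le2^{n/(12\ell)}$ choices of $B'$. For $\ell\ge\max\{d,1/c_2\}$, a union bound shows that w.o.p. no such set is entirely active at any time in the interval. ■

*Lemma 6:* Let the current solution $S$ be independent, with $|S|<z+4g$ and $\beta(S)<m/(2d)$. Then an improvement occurs within $O(n^2)$ generations with probability $\Omega(1)$, uniformly in $S$.

*Proof:* We first find an independent set $S'$ with $|S'|>|S|$ such that $S\oplus S'$ induces a forest with $O(1)$ nodes.

1) If an added 4-cycle has fewer than two nodes in $S$, replace $S$ on that cycle by the two cycle neighbors of its root.
2) If a path has fewer nodes in $S$ than it has links, replace $S$ on that path by the links.
3) Otherwise $|S|=z+\alpha(S)+\beta(S)$, so $\alpha(S)<0.4m$. Fewer than $m/2$ nodes of $A$ have an active neighbor in $H$. Hence some $a\in A$ is inactive and has no active neighbor. Replace $S$ by the outer nodes on the path of $a$, and by the links on the paths of its neighbors. Together these paths induce a tree.

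The forest has fewer than $2|S'\setminus S|$ edges, so some $v\in S'\setminus S$ has at most one neighbor in $S$. If it has none, the mask $\{v\}$ gives an improvement. If it has one neighbor $w$, the mask $\{v,w\}$ preserves the fitness and reduces $S\oplus S'$.

Repeating this gives a plan of $O(1)$ masks of size at most two, the last of which gives an improvement. Let $Z$ consist of $S\oplus S'$ and its neighbors. The plan stays valid under accepted changes outside $Z$.

Call a generation *good* if it is an improvement or uses the next mask of the plan. Call it *bad* if it is not good and changes the solution on $Z$. If there are currently $F$ free nodes, then

$$\Pr(\text{good})\ge\max\Big\{\frac F{en},\frac1{en^2}\Big\}.$$

An accepted nonempty mask adds a node to $S$, and that node is either free or flipped together with a neighbor. So a bad mask contains a free node, or it meets $Z$ and contains both ends of some edge. Therefore

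$$\Pr(\text{bad})\le\frac Fn+|Z|\Big(\frac3{n^2}+\frac{3n/2}{n^3}\Big)=O(\Pr(\text{good})).$$

It follows that, with probability $\Omega(1)$, a good generation occurs within $n^2$ generations and before any bad one. At most $O(1)$ consecutive such events are needed. ■

*Proof of Theorem 1:* While $S$ is not independent, each generation decreases $u$ with probability at least $1/(en)$. So w.o.p. $S$ is independent by time $t^*+n^3$.

Consider the next $\lfloor n^{5/4}\rfloor$ blocks of $O(n^2)$ generations, with the block length of Lemma 6. They end before time $t^*+n^{7/2}$ and contain at most $n$ improvements. By Lemma 6 and a Chernoff bound, w.o.p. some block starts with a solution that violates the hypotheses of that lemma. By Lemma 5, w.o.p. this solution has $\beta(S)<m/(2d)<g$, and hence $|S|\ge z+4g$.

Apply Lemma 2 at the first time its hypotheses hold. W.o.p., $|S|<z+m+g$ for $n^{\Omega(n)}$ further generations. By (5), the cover then has more than

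$$\mathrm{OPT}+0.9m\ge\mathrm{OPT}+0.03\,n/\ell$$

nodes. Earlier covers were no smaller. The theorem follows with $\varepsilon=0.03/\ell$. ■

## V. Instance Class With Ratio Above Two

In this section the algorithm starts from the full cover, as in the proof of [1, Theorem 12].

*Theorem 2:* There are constants $\varepsilon>0$ and $\Delta$, and a class of bipartite graphs of maximum degree at most $\Delta$, that is $(2+\varepsilon)$-hard for the full cover initialization.

Call a node *blocked* if it has a neighbor in $S$. The graphs will have a small cover consisting mostly of a set $Q$ of $k$ nodes. A ratio above two requires that more than $k$ other nodes become blocked. Mutations that only add nodes to $S$ do not achieve this, because on average they block equally many nodes on the two sides of a bipartite graph.

The construction first uses up all but a fraction $p$ of $Q$ to block $(1-p)k$ nodes. Neutral two-bit mutations then remove a constant fraction of the nodes that block $Q$. This raises the fraction of $Q$ not blocked by those nodes from about $p$ to $p^{1-\Omega(1)}$. For small $p$ this is enough to block a further $5pk$ nodes.

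### A. The Random Graph

The constants are chosen in the following order. With $\kappa$ from Lemma 4, put

$$\theta=\kappa/1000,\qquad\lambda=10/\theta^2,\qquad\eta=1/(100\lambda).$$

Next choose $p\le1/10$, with $1/p$ an integer, so small that

$$\exp(-\eta\,p^{-\eta/200}/1600)\le\eta/2. \tag{6}$$

Finally let $D$ be sufficiently large in terms of these constants, and put $\sigma=D^{-2/3}$.

For $m\to\infty$ and $k=m/p$, take five disjoint node sets with

$$|P|=|Q|=k,\qquad|B_0|=k-m,\qquad|B_1|=5m,\qquad|A|=m.$$

Thus $n=3k+5m$ and $k\ge2n/7$. Write $B=B_0\cup B_1$. Join $P$ and $Q$ by a perfect matching, whose matched nodes are called *partners*. The remaining edges are present independently, with the following probabilities.

| Pair of sets | $Q,B_0$ | $Q,B_1$ | $A,B_0$ | $A,B_1$ |
|---|---|---|---|---|
| Edge probability | $D/k$ | $1/m$ | $\lambda/(pm)$ | $\lambda/m$ |

There are no other edges, and all expected degrees are bounded by a constant. The graph is bipartite with $Q\cup A$ as one side, so

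$$\mathrm{OPT}\le k+m. \tag{7}$$

### B. The First $n$ Generations

In this subsection, probabilities refer to both the graph and the masks. In generation $t$, reveal which pairs inside $S_{t-1}\cup M_t$ are edges. This determines $S_t$. Let $\mathcal F_t$ consist of the masks and the pairs revealed up to time $t$. Given $\mathcal F_t$, the unrevealed pairs are independent and have their original probabilities. This remains true if all future masks are also given.

Put

$$t_0=0,\quad t_1=\lceil\sigma n\rceil,\quad t_2=2t_1,\quad t_3=\lceil\eta n\rceil,\quad t_4=2t_3,\quad t_5=n.$$

*Phase $i$* consists of generations $t_{i-1}+1,\dots,t_i$. Let $\tau_i=(t_i-t_{i-1})/n$. The two quantities to be tracked are

$$\pi_t=(1-D/k)^{|S_t\cap B_0|},\qquad\psi_t=(1-D/k)^{|S_t\cap Q|}.$$

*Definition 3 (Solitary Node):* A node $v$ is *solitary in phase $i$* if $M_t=\{v\}$ for some $t$ in that phase, and neither $v$ nor its partner, if it has one, lies in any other of $M_1,\dots,M_n$.

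A node is solitary in phase $i$ with probability at least $\tau_ie^{-3}$. By Lemma 1a), the following statements hold w.o.p.

- (M1) At most $3\sigma n$ nodes are flipped in phases 1 and 2.
- (M2) At most $2\sigma^2k$ nodes of $B_0$ are flipped both in phase 1 and in phase 2.
- (M3) At most $15\eta m$ nodes of $B_1$ are flipped in phases 1 to 4.
- (M4) For each $i$ and each $X\in\{Q,A\}$, at least $\tau_i|X|/25$ nodes of $X$ are solitary in phase $i$.

Let $X_i=Q$ for $i\le4$, and $X_5=A$. Let $W_i$ be the set of nodes of $X_i$ that are solitary in phase $i$ and enter $S$. These nodes remain in $S$ until time $n$.

Condition on masks satisfying (M1)–(M4). Just before a solitary node is flipped, none of its pairs has been revealed and its partner is not in $S$. Its conditional probability of entering, the *entry probability*, is therefore the product of its non-edge probabilities to the nodes of $S$. Comparison with a binomial variable shows that, for every constant $\omega>0$, the following implication holds w.o.p.:

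$$\text{all entry probabilities for }X_i\text{ in phase }i\text{ are at least }\omega\ \Longrightarrow\ |W_i|\ge\omega\tau_i|X_i|/50. \tag{8}$$

By (M3), the entry probability for $Q$ in a generation $t+1\le t_4$ is

$$\pi_t(1-1/m)^{|S_t\cap B_1|}\ge\pi_t/2. \tag{9}$$

*Lemma 7:* W.o.p., $\pi_t\ge p/2$ for all $t\le t_2$.

*Proof:* Let $\Phi_t=k\pi_t-(k-m)\psi_t$, so that $\Phi_0=m$. Write $M=M_{t+1}$. Let $i$ and $j$ be the changes of $|S\cap B_0|$ and $|S\cap Q|$ in generation $t+1$. Then $|\Phi_{t+1}-\Phi_t|\le D|M|$, and Taylor's formula gives

$$\Phi_{t+1}-\Phi_t=-D\pi_t\,i+(1-p)D\psi_t\,j+O(|M|^2/n). \tag{10}$$

Condition on $\mathcal F_t$, and suppose that at most $3\sigma n$ nodes have been flipped so far. Call a node *used* if it or its partner has been flipped. There are at most $6\sigma n$ used nodes. Let $\rho$ be the conditional probability that $S_t\oplus M$ is independent and has at least $|S_t|-1$ elements.

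For an unused $v\in Q\cup B_0$, put $S^v=S_t\oplus(M\setminus\{v\})$. The node $v$ enters $S$ exactly when

1) $v\in M$;
2) $S^v$ is independent and has at least $|S_t|-1$ elements;
3) $v$ has no neighbor in $S^v$.

Replace $S^v$ by $S_t$ in the third event. This matters only if $M$ contains both $v$ and a neighbor of $v$, which has probability $O(n^{-2})$. After the replacement the three events are independent, because the second involves neither the mask bit of $v$ nor any pair containing $v$.

The first event has probability $1/n$, and the second has probability $\rho+O(1/n)$. Since $|S_t|\le3\sigma n$, the probability of the third is within $3\sigma n/m$ of $\pi_t$ for $v\in Q$. It is within $3\sigma n\lambda/(pm)$ of $\psi_t$ for $v\in B_0$. Each used node changes with probability at most $1/n$. Summing over the nodes gives

$$\Big|\mathrm E[i]-\frac{\rho(k-m)\psi_t}n\Big|\le K\sigma,\qquad\Big|\mathrm E[j]-\frac{\rho k\pi_t}n\Big|\le K\sigma$$

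for large $n$, where $K$ depends on $p$ and $\lambda$ but not on $D$.

The main terms cancel in (10), because $k-m=(1-p)k$. So the drift of $\Phi$ has absolute value at most $3KD\sigma$. Under (M1), the accumulated drift up to any time $t\le t_2$ has absolute value at most

$$9KD\sigma^2n=9KD^{-1/3}n\le m/4$$

for large $D$. By Lemma 1b), w.o.p. the martingale part never exceeds $m/4$ in absolute value. Hence $k\pi_t\ge\Phi_t\ge m/2$. ■

Let $U=S_{t_1}\cap B_0$. Lemma 7 implies that w.o.p.

$$|U|\le(k/D)\ln(2/p). \tag{11}$$

The next lemma shows that almost all other nodes of $B_0$ stay out of $S$ until time $n$.

*Lemma 8:* W.o.p., at most $k/D$ nodes of $B_0\setminus U$ belong to $\bigcup_{t_2\le t\le n}S_t$.

*Proof:* By Lemma 7, (8), and (9), w.o.p. $|W_1|,|W_2|\ge p\sigma k/200$. A node in the union has no neighbor in $W_1\cup W_2$. Put $\delta=\exp(-pD^{1/3}/200)$ and condition on all masks.

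Consider first the nodes of $B_0$ that are not flipped in phase 1. None of their pairs is revealed at time $t_1$. Given $\mathcal F_{t_1}$ and the bound on $|W_1|$, each of them independently has no neighbor in $W_1$ with probability at most $\delta$. W.o.p. this happens for at most $2\delta k$ of them.

Consider next the nodes of $B_0\setminus U$ that are not flipped in phase 2. They lie in no set $S_{t-1}\cup M_t$ of phase 2, and the nodes of $W_2$ lie in no such set of phase 1. So their pairs with $W_2$ are unrevealed at time $t_2$. As before, w.o.p. at most $2\delta k$ of them have no neighbor in $W_2$.

All remaining nodes of $B_0\setminus U$ are flipped in both phases. By (M2), the total is at most $(4\delta+2D^{-4/3})k$, which is at most $k/D$ for large $D$. ■

The following lemma is the step that has no counterpart for RLS.

*Lemma 9:* W.o.p., $\pi_t\ge p^{1-\eta/200}/16$ for all $t_3\le t\le n$.

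*Proof:* Condition on $\mathcal F_{t_1}$ only, and suppose that at most $3\sigma n$ nodes have been flipped. At least $k-3\sigma n$ nodes of $P$ are then unused.

Call a generation $t$ of phase 3 an *eviction* if

1) $M_t=\{v,x\}$, where $v\in U$ and $x\in P$ was unused at time $t_1$;
2) none of $v$, $x$, and the partner of $x$ lies in any other of $M_{t_1+1},\dots,M_n$.

Just before an eviction, $v$ is in $S$ and $x$ is free. The offspring has the same fitness and is accepted. Afterward $v$ stays outside $S$ until time $n$.

The expected number of evictions is at least

$$(t_3-t_2)\,|U|\,(k-3\sigma n)\,n^{-2}e^{-4}\ge\eta|U|/200.$$

The inequality holds for large $D$, because $k\ge2n/7$ and $2/(7e^4)>1/200$. Different evictions involve disjoint triples of nodes. So changing one node in one mask changes their number by at most two. By Lemma 1a), w.o.p. there are at least $\eta|U|/200-k/D$ evictions.

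Together with Lemma 8, this gives

$$|S_t\cap B_0|\le(1-\eta/200)|U|+2k/D\qquad(t_3\le t\le n).$$

Hence $\pi_t\ge\pi_{t_1}^{1-\eta/200}(1-D/k)^{2k/D}$. The last factor tends to $e^{-2}>1/8$, and $\pi_{t_1}\ge p/2$ by Lemma 7. ■

*Lemma 10:* W.o.p., $|S_n\cap A|\ge m/200$.

*Proof:* By Lemma 9, (8), and (9), w.o.p.

$$|W_4|\ge\frac{p^{1-\eta/200}}{32}\cdot\frac{\eta k}{50}=\frac{\eta\,p^{-\eta/200}}{1600}\,m.$$

Condition on all masks and on $\mathcal F_{t_4}$. The nodes of $B_1$ that have not yet been flipped have no revealed pairs. By (6), each of them independently has no neighbor in $W_4$ with probability at most $\eta/2$. W.o.p. at most $5\eta m$ of them have no such neighbor. With (M3), this gives $|S_t\cap B_1|\le20\eta m$ for $t_4\le t\le n$.

By Lemma 8 and (11), $|S_t\cap B_0|\le(k/D)(1+\ln(2/p))$ in the same interval. For large $D$, every entry probability for $A$ in phase 5 is therefore at least

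$$1-20\eta\lambda-\frac{\lambda(1+\ln(2/p))}{p^2D}\ge\frac12.$$

Since $\tau_5\ge1/2$, (8) gives $|W_5|\ge m/200$. ■

### C. Fixing the Graph and Closing the Trap

*Lemma 11:* There is a constant $\Delta$ such that, for every large $m$, some outcome of the random graph has the following properties.

1) Its maximum degree is at most $\Delta$.
2) Any subsets of $A$ and $B$ with at least $\theta m$ nodes each are joined by an edge.
3) On this fixed graph, w.o.p. $|S_n\cap A|\ge m/200$.

*Proof:* A subset of $B$ with at least $\theta m$ nodes has at least $\theta m/2$ nodes in $B_1$ or in $B_0$. So property 2 fails with probability at most

$$2^{6m}e^{-\lambda\theta^2m/2}+2^ke^{-\lambda\theta^2k/2}=2^{6m}e^{-5m}+2^ke^{-5k}=e^{-\Omega(n)}.$$

Let $e^{-2cn}$ bound the failure probability in Lemma 10. By Markov's inequality, the graphs on which the failure probability exceeds $e^{-cn}$ have total probability at most $e^{-cn}$. Thus properties 2 and 3 both hold except with probability $e^{-c'n}$, for some constant $c'>0$.

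Let $\mu$ be a constant bound on the expected degrees. A given node has degree at most $\Delta$ with probability at least $1-\mu/\Delta$. Harris's inequality [13] states that decreasing events in a product space are positively correlated. Hence property 1 has probability at least $(1-\mu/\Delta)^n$. This exceeds $e^{-c'n}$ if $\Delta$ is a large enough constant. ■

*Proof of Theorem 2:* Take the graphs of Lemma 11, and put

$$z=k,\qquad g=\theta m,\qquad\alpha(S)=|S\cap A|,\qquad\beta(S)=|S\cap B|.$$

The matching between $P$ and $Q$ and property 2 give (1).

Apply Lemma 4 from time $n$, with $r=2$ and $T=\lfloor n^{3/2}\rfloor$. The sets $Z_i$ are the single nodes of $S_n\cap A$, and the keys of a node are its edges. Suppose an independent set contains $a$, and a mask flips $a$ but none of its neighbors. Deleting $a$ from the mask then improves the offspring by one, so (2) holds.

Hence, w.o.p., $\alpha(S_t)\ge\kappa m/200=5g$ throughout these $T$ generations. By (1), $\beta(S_t)<g$ throughout as well.

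If $|S\cap(P\cup Q)|<k-g$, then more than $g$ nodes of $P$ are free. The next generation is then an improvement with probability at least $g/(en)=\Omega(1)$. There are at most $n$ improvements in the run. So w.o.p. one of the $T$ solutions has at least $k-g$ nodes in $P\cup Q$, and therefore has $|S|\ge k+4g$.

Apply Lemma 2 at the first time its hypotheses hold. W.o.p., $\beta<g$ for $n^{\Omega(n)}$ further generations. During this time the cover contains at least $k$ nodes of $P\cup Q$ and more than $k+4m-g$ nodes of $B$. Earlier covers were no smaller. By (7), the ratio exceeds

$$\frac{2k+3.5m}{k+m}=\frac{2+3.5p}{1+p}\ge2+p.$$

The theorem follows with $\varepsilon=p$. ■

## VI. Optimality of the Bounds and Comparison With RLS

Theorems 1 and 2 allow $2^{\Omega(n)}$ runs of length $n^{\Omega(n)}$. A single run optimizes any function in expected time at most $n^n$ [14], so the second exponent is optimal up to a constant factor. The following elementary observation shows the same for the first.

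*Proposition 1:* On every graph and for each of the three initializations, the (1+1)-EA finds a minimum cover within $n$ generations with probability at least $e^{-2n}$.

*Proof:* Fix a minimum cover $C$. The uniform initialization produces it with probability $2^{-n}$.

From the full cover set, flip the nodes of $V\setminus C$ one at a time. From the empty cover set, flip the nodes of $C$ one at a time. In any order these flips are all accepted, in the second case because every node of $C$ has a neighbor outside $C$. If $j\ge1$ nodes have to be flipped, the probability is at least

$$j!\,(en)^{-j}\ge\big(j/(e^2n)\big)^j\ge e^{-2n}.\qquad■$$

Veldt's result [4, Theorem 3.1 and Corollary 3.2] is the following. If a maximal independent set is built greedily in a uniformly random node order, its complement has expected size at most $2\,\mathrm{OPT}$. Combined with Theorem 2, it separates the two algorithms.

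*Corollary 1:* Let both algorithms start from the full cover. RLS, restarted every $\lceil3n\ln n\rceil$ generations, finds a cover of size at most $2\,\mathrm{OPT}$ on every graph in $O(n^2\log n)$ expected evaluations. On the graphs of Theorem 2, the (1+1)-EA with any restart strategy needs $2^{\Omega(n)}$ evaluations for this task w.o.p.

*Proof:* RLS adds a node to $S$ when it is first selected, unless it is blocked, and never removes one. Once every node has been selected, $S$ is a random greedy independent set.

By Veldt's result and Markov's inequality, the final cover has at most $2\,\mathrm{OPT}$ nodes with probability at least $1/(2\,\mathrm{OPT}+1)$. Some node is unselected after $\lceil3n\ln n\rceil$ generations with probability at most $n^{-2}$. So each run succeeds with probability $\Omega(1/n)$. The second statement follows from Theorem 2. ■

## VII. Conclusion

Two results of [1] have been examined. The polynomial runtime for degree two ends abruptly at degree three, where bipartite graphs already force a constant relative error for exponential time. A bounded degree limits the effect of one bit, but it does not limit the number of bits that must change together to leave a trap.

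The lower bound $2-o(1)$ for the full cover initialization is essentially tight for RLS, but not for the (1+1)-EA. A mutation that pairs a useful flip with an unrelated harmful one looks neutral to selection. Such mutations nevertheless upset the balance that gives RLS its guarantee, and the resulting loss can persist for $n^{\Omega(n)}$ generations.

The exact worst case ratios, for degree three and for the full cover initialization, are not determined here. The proofs give very small gaps and say nothing about instances of practical size. It would also be interesting to know whether the two instance classes remain hard for algorithms with populations or crossover.
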